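# Watermarking Can Be Inherently Sequential: A Sharp Trade-off between Watermark Strength and Decoding Speed for Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark ties the output of a language model to a secret key, and speculative sampling lets the model produce many tokens per forward pass. Hu and Huang proved that the two cannot be combined without some loss, within one framework for verifying a single draft token. Later methods relax the hypotheses of that theorem and avoid most of the loss. We prove a no-go theorem that applies to every generation algorithm. We construct models with about one bit of entropy per token on which Jacobi decoding, a lossless self-speculative method, samples $n$ tokens in three passes. Now take any generator that makes $T$ passes of $W$ prefixes each, and any detector that cannot run the target model. If the vocabulary has at least $n$ tokens, then on one of these models the expected negative log P-value is at most $(1+o(1))\,T\log W$. An unbiased algorithm attains this bound. A constant watermark strength per token therefore costs $\Omega(n/\log W)$ passes instead of three. We also show that, on a simpler family of models, deriving watermark codes from the preceding tokens is by itself enough to cause such a slowdown.

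## 1 Introduction

Language models generate text one token at a time, and the number of sequential forward passes largely determines their latency. Speculative sampling [1, 2] reduces this number by checking a draft of several tokens in one pass. The draft may come from a smaller model. It may also come from the target model's own previous pass, as in Jacobi decoding [3, 4, 5].

Providers also watermark their output [6, 7, 8, 9]. The sampler makes each token depend on a key, and a detector later tests for this dependence. The detector usually does not know the prompt, so it cannot recompute the target distribution.

Hu and Huang [10] asked whether one can keep both the strength of the unaccelerated watermark and the speed of the unwatermarked sampler. Their answer is negative, but its scope is limited. It concerns one draft token in their *two reweight framework*, it requires a prescribed watermarked distribution to be reproduced exactly, and it does not bound the size of the loss. They leave open whether a different framework removes the trade-off.

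Subsequent work suggests that one might. Pseudorandom acceptance keeps both the acceptance rate and the mutual information between token and key [11]. Poisson couplings recover acceptance by using more drafts [12]. Residual races keep the acceptance rate of block verification and lose little detection power in experiments [13]. This leads to the general form of the question.

> *If a language model can be sampled in few forward passes, can it be strongly watermarked in few forward passes, for some choice of generator and detector?*

We show that it cannot in general, and that the gap can be almost as large as possible. The following table summarizes the situation on our models.

| Method | Passes | Total negative log P-value |
|---|---|---|
| Jacobi decoding without a watermark | $3$ | no signal |
| Any scheme (Theorem 1) | $T$ | at most $(1+o(1))\,T\log W$ |
| Algorithm 2 (Theorem 7) | $T$ | at least $(1-o(1))\,T\log W$ |
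| Algorithm 2 on the whole text | about $n/\log_2W$ | $(1-o(1))\,n\log 2$ |

Our contributions are the following.

- We prove a no-go theorem with no restriction on how drafts are formed or verified. It allows draft trees, keyed acceptance coins, biased watermarks, and a draft model trained with knowledge of the key.
- We give a matching unbiased algorithm. On the two axes used in [10], the frontier for our models is a hyperbola: strength per token times tokens per pass equals $(1+o(1))\log W$.
- We give a second family of models on which a watermark indexed by position costs no extra passes, while a watermark indexed by context requires nearly linearly many.

The constructions are worst-case models. They show that no general method can make watermarking free. They do not say that the loss is large for current models.

## 2 Preliminary

Logarithms are natural unless a base is shown. For each prompt, a language model over a vocabulary $\Sigma$ gives a next-token distribution $P(\cdot\mid x_{<i})$ after every prefix $x_{<i}$. We omit the prompt from the notation and generate $n$ tokens. A **pass of width $W$** evaluates the model on at most $W$ prefixes, all chosen before any answer is seen. Checking a draft sequence or a draft tree is one pass.

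The key is a random variable $E$. A generator is **unbiased** if its output, averaged over the key, has the law of the model. As in [10], we measure watermark strength by the negative log P-value that the detector reports.

Jacobi decoding with fixed noise [3, 4] is given in Algorithm 1. For a distribution $\mu$ on $\Sigma$ and $t\in(0,1)$, list the tokens in decreasing order of probability, breaking ties in a fixed way. Let $\mathrm{Pick}(\mu,t)$ be the first token at which the cumulative probability reaches $t$.

> **Algorithm 1 (Jacobi decoding).**
> 1. Draw independent uniform $t_1,\dots,t_n$ and take any draft $y\in\Sigma^n$.
> 2. In one pass, compute $y'_i=\mathrm{Pick}(P(\cdot\mid y_{<i}),t_i)$ for all $i$.
> 3. If $y'=y$, return $y$. Otherwise set $y\leftarrow y'$ and repeat step 2.

After $r$ passes, the first $r$ tokens agree with sequential sampling from the same noise. The algorithm is therefore exact for every model and stops within $n+1$ passes. The same holds for any other exact rule that samples from fixed noise, such as the Gumbel-max rule.

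For a function on a finite set, $\|\cdot\|_s$ denotes the $L^s$ norm under the uniform distribution. We use Bonami's inequality [14, Chapter 9]: for $q\ge2$, real $a_c$, and independent uniform signs $\sigma_c$,

$$\Big\|a_0+\sum_{c=1}^M a_c\sigma_c\Big\|_q^2\le a_0^2+(q-1)\sum_{c=1}^M a_c^2. \tag{1}$$

We also use the Donsker–Varadhan inequality $\mathbb E_\mu Z\le \mathrm{KL}(\mu\|\mu')+\log\mathbb E_{\mu'}e^Z$. Further related work is discussed in Appendix A.

## 3 A General Framework for Accelerated Generation of Watermarked Text

We charge a generator only for its passes. Suppose the model has $\Pi$ possible prompts. A **scheme** has four parts.

1. The **key** $E$ has any distribution that does not depend on the model.
2. The **draft model** $Q$ is a string of $A$ bits. It is computed in any way from the whole target model and the key, before the prompt is chosen.
3. The **generator** receives the prompt, $E$, $Q$ and private coins. It adaptively makes passes of width $W$ on continuations of the prompt and outputs $X\in\Sigma^n$. All other computation is free.
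4. The **detector** is any function $\mathsf p(x,E,Q)\in[0,1]$. For every model, and for a uniform $Y\in\Sigma^n$ independent of $(E,Q)$, it must satisfy

$$\Pr[\mathsf p(Y,E,Q)\le\alpha]\le\alpha\qquad\text{for all }\alpha>0. \tag{2}$$

Condition (2) is weaker than the usual requirement that the P-value be valid for every fixed text. The detector may use the draft model as a proxy for the target.

For a given model and prompt, let $\tau$ be the number of passes, and define

$$S=\mathbb E[-\log\mathsf p(X,E,Q)],\qquad T=\mathbb E\tau,\qquad D=\mathbb E\,\#\{i:P(X_i\mid X_{<i})=0\}.$$

The ratios $S/n$ and $n/T$ correspond to the strength and efficiency metrics ANLPPT and AATPS of [10]. We have $D=0$ for every unbiased generator, and for every biased one that only reweights possible tokens.

## 4 No-go Theorem

Let $\Sigma=[M]\times\{\pm1\}$ and fix $\eta\in(0,1)$. A model in the family $\mathcal F$ has, for each prompt, a pair $\theta=(\sigma,f)$:

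- a table of signs $\sigma_{i,c}$ for $i\in[n]$ and $c\in[M]$;
- a function $f$ from sign strings of length less than $n$ to $[M]$.

The **type** of a token $x_i=(c,v)$ at position $i$ is $u_i=v\sigma_{i,c}$. The model is

$$P\big((c,v)\mid x_{<i}\big)=\mathbf 1\{c=f(u_{<i})\}\,\frac{1+\eta\,v\sigma_{i,c}}2. \tag{3}$$

Each step offers two tokens, and the more likely one has type $+1$. The pair on offer depends on the past only through its types. The entropy per token is the entropy $H_\eta$ of a coin with probabilities $(1\pm\eta)/2$, which tends to $\log2$ as $\eta\to0$. For each type sequence $u$ there is exactly one possible text, which we call $x(u)$.

One can think of $u$ as the content of the text and of $f$ as fixing its wording. A sampler can choose all of the content first and then ask for all of the wording at once. A watermark must be visible in the wording, so it needs to know the wording before it chooses the content.

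**Theorem 1 (No-go Theorem).** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, with $C_2=5$, such that the following hold for all values of the parameters.*

1. *On every model in $\mathcal F$, Algorithm 1 returns an exact sample in at most three passes of width $n$.*
2. *For every scheme, there are a model in $\mathcal F$ and a prompt for which*

$$S\le(1+\varepsilon)\Big(T\log(4W+2)+\frac A\Pi\Big)+D\log(2n|\Sigma|)+C_\varepsilon\Big(1+\frac n{|\Sigma|}\Big). \tag{4}$$

The number of prompts can be exponential in the prompt length, so $A/\Pi$ is negligible for a draft model of any practical size. If $A\le\Pi$, $|\Sigma|\ge n$ and $D=0$, then (4) gives $S\le(1+o(1))\,T\log W$ for $T\ge1$ and $W\to\infty$.

A few nats are enough to flag a complete text. Strength per token matters when excerpts must also be recognized.

**Corollary 2 (Detectable excerpts).** *Let $A\le\Pi$, $|\Sigma|\ge n$ and $D=0$. Cut the output into $n/m$ excerpts of length $m$. Suppose each excerpt has a keyed test with false positive rate at most $\alpha$ and power at least $\beta$ on every model in $\mathcal F$ and every prompt. Then for some model and prompt,*

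$$3T\log(4W+2)+13\ \ge\ \frac nm\Big(\beta\log\frac1\alpha-\log2\Big).$$

**Remark 3 (Mutual information).** Use the noise $t_1,\dots,t_n$ of Algorithm 1 as the key. The text is then a function of the key, so three passes achieve the maximum strength $nH_\eta$ in the mutual-information sense of [11]. A detector that can run the target on the prompt can read the types and use this information. When $A\le\Pi$ and $|\Sigma|\ge n$, every detector of Section 3 obtains only $O(\log n)$ nats on some model.

**Remark 4 (Full support and accurate drafts).** Zero probabilities are not essential. Mix (3) with the uniform distribution, giving the latter weight $n^{-2}$. Each pass reveals the same information as before, so (4) holds with $D$ counting tokens outside the offered pair. An unbiased generator has $D\le1/n$. Algorithm 1 stops within three passes with probability at least $1-1/n$, and within four on average.

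A low acceptance rate is not essential either. Insert $L-1$ fixed tokens after each original token, and let the model ignore them. A trivial draft is then correct at a fraction $1-1/L$ of the positions. For $D=0$ and a detector valid on every fixed text, (4) is unchanged, with $n$ counting the original tokens.

The proof compares the generator with a player who never sees the wording in advance. Let $\mathcal U$ be a finite set and let $\phi:\mathcal U^n\times[M]^n\to[0,\infty)$. In step $i$ of the **blind game**, the player chooses $u_i\in\mathcal U$ and then receives a fresh uniform $c_i\in[M]$. The payoff is $\phi(u,c)$. We write $\mathrm{val}(\phi)$ for the largest expected payoff of an adaptive strategy. For a function $f$ on strings, put $f[u]=(f(u_{<1}),\dots,f(u_{<n}))$.

**Lemma 5 (The value of a pass).** *Let $f:\mathcal U^{<n}\to[M]$ be uniformly random. If a deterministic procedure makes at most $r$ rounds of at most $W$ queries to $f$ and outputs $U\in\mathcal U^n$, then*

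$$\mathbb E\,\phi(U,f[U])\le(|\mathcal U|W+1)^r\,\mathrm{val}(\phi).$$

**Lemma 6 (Blind choices carry little signal).** *For every $\gamma\in(0,\frac12]$ there is a constant $\kappa_\gamma$, with $\kappa_{1/2}=\log2$, such that the following holds. For $\psi:\Sigma^n\to[0,\infty)$, define $\phi_\sigma(u,c)=\psi\big((c_i,u_i\sigma_{i,c_i})_{i\le n}\big)$. Then, for a uniformly random sign table $\sigma$,*

$$\mathbb E_\sigma\,\mathrm{val}(\phi_\sigma)\le e^{\kappa_\gamma n/M}\,\|\psi\|_{1/(1-\gamma)}.$$

In Lemma 6 the player knows $\psi$ and the whole table $\sigma$. Both lemmas are proved in Appendix B.

**Proof of Theorem 1.** For part 1, the token $\mathrm{Pick}(P(\cdot\mid y_{<i}),t_i)$ has type $+1$ exactly when $t_i\le(1+\eta)/2$, whatever the prefix is. So every pass produces the same type sequence $u$. The second pass produces $x(u)$, and the third confirms it.

For part 2, we may assume that $T$ is finite for every model and prompt. Choose the pairs $\theta_\pi$ independently and uniformly over the prompts $\pi$. We prove (4) on average over the model and the prompt. This is enough because (4) is linear in $S$, $T$ and $D$.

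*Step 1: impossible tokens.* We suppress the arguments $E,Q$. Let $d$ be the Hamming distance, and define

$$\tilde{\mathsf p}(y)=\min_{x\in\Sigma^n}\,2(2n|\Sigma|)^{d(x,y)}\,\mathsf p(x).$$

Identify $\Sigma$ with a cyclic group. There are at most $(n|\Sigma|)^j$ shifts of Hamming weight $j$, and each preserves the uniform distribution. By (2) and a union bound,

$$\Pr[\tilde{\mathsf p}(Y)\le\alpha]\le\sum_{j\ge0}2^{-j-1}\alpha=\alpha.$$

Integrating this tail bound gives

$$\mathbb E\,\tilde{\mathsf p}(Y)^{-a}\le\frac1{1-a}\qquad(0<a<1). \tag{5}$$

Let $U$ be the type sequence of the output $X$. The texts $X$ and $x(U)$ differ exactly at the impossible tokens of $X$. Hence

$$S\le\mathbb E[-\log\tilde{\mathsf p}(x(U))]+D\log(2n|\Sigma|)+\log2. \tag{6}$$

*Step 2: an uninformed draft model.* Fix a prompt $\pi$, a number $\gamma\in(0,\frac12]$ and a number $\lambda\in(0,1-\gamma)$. Put

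$$Z=-\lambda\log\tilde{\mathsf p}(x(U))-\tau\log(4W+2).$$

Consider a reference experiment in which $(E,Q)$ keeps its joint law but is independent of $\theta_\pi=(\sigma,f)$. Write $\mathbb E'$ for its expectation, and set $e^Z=0$ if the generator does not halt.

Condition on $E$, $Q$, $\sigma$ and the private coins. By (3), each model evaluation can be answered with one query to $f$, and $U$ is a function of the answers. Stop the generator after $r$ passes, with an arbitrary output if it has not finished, and apply Lemma 5 to $\phi_\sigma$ with $\psi=\tilde{\mathsf p}^{-\lambda}$. In the reference experiment $\psi$ is independent of $\sigma$, so Lemma 6 applies as well. We obtain

$$\mathbb E'\big[\tilde{\mathsf p}(x(U))^{-\lambda}\,\mathbf 1\{\tau=r\}\big]\le(2W+1)^r\,e^{\kappa_\gamma n/M}\;\mathbb E_{E,Q}\|\tilde{\mathsf p}^{-\lambda}\|_{1/(1-\gamma)}.$$

By Jensen's inequality and (5), the last factor is at most

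$$b=\Big(1-\frac\lambda{1-\gamma}\Big)^{-(1-\gamma)}.$$

Multiplying by $(4W+2)^{-r}$ and summing over $r\ge0$ gives

$$\mathbb E'e^Z\le2b\,e^{\kappa_\gamma n/M}. \tag{7}$$

*Step 3: a trained draft model.* The KL divergence of the true experiment from the reference experiment is $I(\theta_\pi;E,Q)=I(\theta_\pi;Q\mid E)$. The Donsker–Varadhan inequality and (7) give

$$\mathbb EZ\le I(\theta_\pi;Q\mid E)+\kappa_\gamma n/M+\log(2b).$$

The pairs $\theta_\pi$ are independent given $E$, so

$$\sum_\pi I(\theta_\pi;Q\mid E)\le I\big((\theta_\pi)_\pi;Q\mid E\big)\le A\log2.$$

We average over $\pi$ and use (6). The averaged quantities satisfy

$$S\le\frac1\lambda\Big(T\log(4W+2)+\frac A\Pi+\frac{2\kappa_\gamma n}{|\Sigma|}+\log(2b)\Big)+D\log(2n|\Sigma|)+\log2.$$

For general $\varepsilon$, take $\lambda=1/(1+\varepsilon)$ and $\gamma=(1-\lambda)/2$. For $\varepsilon=2$, take $\lambda=1/3$ and $\gamma=1/2$. Then $b=\sqrt3$, and both $6\log2$ and $3\log(2\sqrt3)+\log2$ are less than $5$. ∎

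## 5 An Algorithm That Attains the Trade-off

Assume $W\ge\max(n,4)$. Put $\ell=\lfloor\log_2W\rfloor$ and choose an integer $B\le n/\ell$. Algorithm 2 applies the Gumbel-max watermark [6] to $B$ blocks of $\ell$ tokens and then finishes the text without a watermark. It uses no draft model. Its key consists of independent $\mathrm{Exp}(1)$ variables $G(j,y)$ for $j\le B$ and $y\in\Sigma^\ell$.

> **Algorithm 2.**
> 1. Make one pass on an arbitrary text. At each position, record the more likely and the less likely token as stand-ins for the types $+1$ and $-1$.
> 2. For $j=1,\dots,B$, make one pass on the current text followed by each string of fewer than $\ell$ stand-ins. This reveals all $2^\ell$ possible next blocks $y$ and their probabilities $P_j(y)$. Append the block that minimizes $G(j,y)/P_j(y)$.
> 3. Draw the remaining types independently, with probabilities $(1\pm\eta)/2$. Make one pass on the current text followed by their stand-ins. At each remaining position, output the offered token of the drawn type.

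For a text whose first $B$ blocks are $y_1,\dots,y_B$, the detector computes

$$\Lambda=-\sum_{j=1}^B\log\big(1-e^{-G(j,y_j)}\big),\qquad\mathsf p=\min\big\{1,\ \ell^Be^{-(1-1/\ell)\Lambda}\big\}. \tag{8}$$

**Theorem 7 (Attaining the trade-off).** *The P-value (8) is valid for every fixed text. On every model in $\mathcal F$, Algorithm 2 is unbiased, makes at most $B+2$ passes of width $W$, and has*

$$S\ge B\big((\ell-1)H_\eta-\log\ell\big).$$

Theorems 1 and 7 together determine the frontier. Let $n\to\infty$ and $\eta\to0$, with $W,|\Sigma|\ge n$ and $A\le\Pi$. Allow an expected number of passes $T$, where $T\to\infty$ and $T\le n/\log_2W$. Then

$$\sup_{\text{schemes with }D=0}\ \ \min_{\text{models in }\mathcal F,\ \text{prompts}}S=(1+o(1))\,T\log W.$$

At the upper end of this range, the strength is asymptotically the whole entropy of the text. So, to first order, the best possible strategy is to watermark part of the text slowly and to generate the rest quickly.

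## 6 A No-go Theorem for Context Codes

Theorem 1 must defeat every detector, so its models hide the types behind random signs. Most practical watermarks derive their codes from the last $h$ tokens [6, 7, 8, 9]. For detectors of the following kind, a simpler model suffices.

Fix $h\ge1$ and a distribution $\nu$ with finite support. The key assigns an independent value $\xi(w)\sim\nu$ to each window $w\in\Sigma^{h+1}$. A **context-code test of level $\alpha$** is given by a set $\mathcal A$ with $\nu^{\otimes n}(\mathcal A)\le\alpha$. If the $n$ windows of a text are distinct, the test flags it exactly when $(\xi(x_{i-h},\dots,x_i))_{i\le n}\in\mathcal A$. It may treat repeated windows in any way. This covers every test on the Gumbel values of the output tokens at finite precision, including the DeltaGumbel U score of [10]. It also covers every test on the $g$-values of [9].

Let $\Sigma=\{0,1\}\sqcup[M]$ and $n=(h+1)B$, and let the prompt be $u_0=0^h$. The model $P_f$ writes $B$ blocks. Block $j$ is a checksum $f(u_1,\dots,u_{j-1})\in[M]$ followed by a string $u_j$ of $h$ fair bits. On an arbitrary prefix, the model ignores the checksum positions and reads every token other than $1$ at a bit position as $0$. A draft that proposes fair bits has exactly the target distribution at $h$ of every $h+1$ positions.

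**Theorem 8 (Context codes).**

1. *On every $P_f$, Jacobi decoding with any exact fixed-noise sampling rule stops within three passes. In particular, it exactly reproduces the sequential Gumbel-max watermark with codes indexed by position.*
2. *Take any context-code test of level $\alpha$, and any generator that knows the key and learns about $f$ only through at most $T$ passes of width $W$. There is an $f$ for which*

$$\Pr[X\text{ is possible under }P_f\text{ and is flagged}]\le e\,(2^hW+1)^T\alpha+C_{h,\nu}\frac{(TW+n)^2}M,$$

*where $C_{h,\nu}$ depends only on $h$ and $\nu$.*

For a sufficiently large vocabulary, polynomial in $n$ and $W$, constant power at level $\alpha=e^{-\Omega(n)}$ therefore requires $\Omega(n/(h+\log W))$ passes. Without a watermark, the bits after a wrong checksum can be kept when the checksum is corrected. With context codes, the correction changes their codes and erases their watermark.

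## 7 Conclusion

In the worst case, the trade-off identified by Hu and Huang does not depend on their framework. There are models that can be sampled exactly in three passes, on which each pass buys only about $\log W$ nats of evidence for any detector without the target model. This rate is attained by an unbiased algorithm. A general guarantee of fast watermarked generation must therefore restrict the models or the accelerators considered, or give the detector access to the target distribution.

## A Related Works

### A.1 Watermarking with Speculative Sampling

For one draft token, the cost of a watermark can be kept bounded. If the draft and target are at total variation distance $\delta$, shared Gumbel noise gives rejection probability at most $2\delta/(1+\delta)$ instead of $\delta$ [15]. This is optimal in the worst case for couplings without communication [16]. The methods of [9, 10, 11, 12, 13, 17] combine watermarks with a draft model and discard the draft beyond the accepted prefix. Theorem 1 is consistent with their guarantees. Its unwatermarked benchmark is stronger, because it reuses what a pass reveals about later positions.

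### A.2 Lower Bounds and Proof Techniques

The closest lower bound we know is [18, Theorem 23]. It says that selecting one of $N$ independent, unmodified samples gives detection probability at most $N\alpha$. Our generator is adaptive, sees full next-token distributions, and can assemble texts that it never sampled.

Several ideas in the proofs come from elsewhere.

- A random function of the whole history forces sequential computation in proofs of sequential work [19].
- The contrast between parallel sampling and sequential control of the output is familiar from inverse autoregressive flows [20].
- The guessing argument in Lemma 5 resembles description-length bounds in adaptive data analysis [21].
- Lemma 6 adapts the usual tensorization of hypercontractivity [14] to a game.
- Step 3 of the main proof uses prompts as salts against preprocessing, as in [22].

## B Proofs

**Proof of Lemma 5.** Pad the procedure so that it makes exactly $r$ rounds of $W$ queries. A *guess* is a sequence

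$$g\in\big(\{\bot\}\cup([W]\times\mathcal U)\big)^r.$$

For each guess we define a strategy for the blind game. The strategy keeps a partial table for $f$ and the string $a$ of moves played so far. Both are initially empty.

To *advance to* a string $z$, the strategy does the following. It aborts if $a$ is not a prefix of $z$, or if the table is already defined at $z_{<i}$ for some $i$ with $|a|<i\le|z|$. Otherwise it plays $z_i$ for these $i$ in order, records each reply $c_i$ as $f(z_{<i})$, and sets $a=z$.

In round $k$, the strategy computes the procedure's queries $z^1,\dots,z^W$ from the earlier answers. If $g_k=(j,v)$, it advances to $z^jv$. It then answers all the queries from the table, filling missing entries with private uniform values. After the last round it advances to the output $U$. After an abort, it finishes the game arbitrarily.

Every table entry is a fresh uniform value when it is defined. Up to an abort, the simulation therefore has the same law as one that reads its entries from a uniformly random $f$. If there is no abort, the payoff is $\phi(U,f[U])$. Private randomness does not increase the value of the game, and $\phi\ge0$. Hence

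$$\mathbb E\big[\phi(U,f[U])\,\mathbf 1\{\text{no abort under }g\}\big]\le\mathrm{val}(\phi). \tag{9}$$

It remains to show that, for each $f$, some guess causes no abort. Let $U$ be the output on $f$. We maintain the following invariant: $a$ is a prefix of $U$, and the table is undefined at every proper prefix of $U$ of length at least $|a|$.

If no query in round $k$ is such a prefix, take $g_k=\bot$. Otherwise let $z^j$ be the longest such query, let $v$ be the next letter of $U$, and take $g_k=(j,v)$. The invariant ensures that the advance succeeds, and the choice of the longest query preserves the invariant. The final advance succeeds for the same reason. Summing (9) over the $(|\mathcal U|W+1)^r$ guesses proves the lemma. ∎

**Proof of Lemma 6.** Put $s=1/(1-\gamma)$. We first find $q\ge2$ such that every $g:\Sigma\to[0,\infty)$ satisfies

$$\Big\|\frac1M\sum_{c=1}^M g(c,\sigma_c)\Big\|_q\le\|g\|_s, \tag{10}$$

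where the left norm is over independent uniform signs. Write $g(c,v)=m_c+vd_c$, so that $|d_c|\le m_c$. We write $\mathbb E_c$ for the average over $c$.

*The case $\gamma=1/2$.* Take $q=M+1$. By (1), the square of the left side of (10) is at most

$$(\mathbb E_cm_c)^2+\mathbb E_cd_c^2\le\|g\|_2^2.$$

*The case $\gamma<1/2$.* Put $K=e^{1+2/\gamma}$, $q=\gamma M/(2K)$ and $\kappa_\gamma=4K/\gamma$. If $q<2$, then $\kappa_\gamma>M$. The lemma then follows from $\mathrm{val}(\phi_\sigma)\le2^n\|\psi\|_1$, which we get by replacing each maximum over two moves with a sum. So assume $q\ge2$.

By homogeneity we may take $\mathbb Eg=1$. Let $H=\mathbb E[g\log g]$. The chain rule for relative entropy and Pinsker's inequality give, with $0/0=0$,

$$H\ge\mathbb E_c[m_c\log m_c-m_c+1]+\mathbb E_c\frac{d_c^2}{2m_c}.$$

Both integrands are nonnegative, and the first is at least $2m_c/\gamma$ when $m_c>K$. Therefore

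$$\mathbb E_c\big[|d_c|\,\mathbf 1\{m_c>K\}\big]\le\frac{\gamma H}2,\qquad\mathbb E_c\big[d_c^2\,\mathbf 1\{m_c\le K\}\big]\le2KH.$$

Use the triangle inequality for the indices with $m_c>K$, and (1) for the others. The left side of (10) is then at most

$$\frac{\gamma H}2+\sqrt{1+\frac{2qKH}M}=\frac{\gamma H}2+\sqrt{1+\gamma H}\le e^{\gamma H}.$$

Jensen's inequality for the probability density $g$ gives $\mathbb Eg^s\ge e^{(s-1)H}$. Since $(s-1)/s=\gamma$, we have $\|g\|_s\ge e^{\gamma H}$. This proves (10).

*From one token to $n$ tokens.* Define the value functions of the game by $V_n=\psi$ and

$$V_{i-1}(x_{<i})=\max_{u=\pm1}\mathbb E_c\,V_i\big(x_{<i},(c,u\sigma_{i,c})\big).$$

Then $V_0=\mathrm{val}(\phi_\sigma)$, and $V_i$ depends only on the rows of $\sigma$ after row $i$. Let $N_i(x_{\le i})=(\mathbb E_\sigma V_i(x_{\le i})^q)^{1/q}$.

Bound the $q$th power of the maximum by the sum of the two $q$th powers. The two terms have the same expectation, since negating row $i$ exchanges them. Now apply Minkowski's inequality in the later rows, and then (10) in row $i$:

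$$N_{i-1}(x_{<i})\le2^{1/q}\,\Big\|\mathbb E_c\,N_i\big(x_{<i},(c,\sigma_{i,c})\big)\Big\|_q\le2^{1/q}\,\|N_i(x_{<i},\cdot)\|_s.$$

Taking the $L^s$ norm over $x_{<i}$ gives $\|N_{i-1}\|_s\le2^{1/q}\|N_i\|_s$. Hence

$$\mathbb E_\sigma V_0\le N_0\le2^{n/q}\|\psi\|_s.$$

In both cases $2^{n/q}\le e^{\kappa_\gamma n/M}$. ∎

**Proof of Corollary 2.** Let $I_j(x)$ indicate that excerpt $j$ is flagged. Let $\alpha_j$ be the fraction of strings in $\Sigma^m$ that this test flags, given $(E,Q)$, so that $\mathbb E\alpha_j\le\alpha$. The excerpts of a uniform text are independent. Therefore

$$F(x)=\prod_{j=1}^{n/m}\frac{1+I_j(x)/\alpha}{1+\alpha_j/\alpha}$$

has mean one on a uniform text for each $(E,Q)$. By Markov's inequality, $\mathsf p=\min(1,1/F)$ satisfies (2). Jensen's inequality gives $\mathbb E\log(1+\alpha_j/\alpha)\le\log2$, and so

$$S\ge\mathbb E\log F(X)\ge\frac nm\Big(\beta\log\frac1\alpha-\log2\Big).$$

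Now apply (4) with $\varepsilon=2$. ∎

**Proof of Theorem 7.** For a fixed text, $\Lambda$ is a sum of $B$ independent $\mathrm{Exp}(1)$ variables. Thus $\mathbb Ee^{(1-1/\ell)\Lambda}=\ell^B$, and Markov's inequality shows that (8) is valid.

By (3), replacing a token with a stand-in of the same type leaves all later distributions unchanged. So steps 2 and 3 obtain the correct distributions. Each pass evaluates at most $\max(n,2^\ell-1)\le W$ prefixes.

The variables $G(j,\cdot)$ are independent of the earlier blocks. In the exponential race, the winner $y_j$ has law $P_j$, and the winning time $\zeta_j=G(j,y_j)/P_j(y_j)$ has law $\mathrm{Exp}(1)$. Step 3 is also exact, so the output is unbiased.

Finally, $1-e^{-G}\le G$, and $\mathbb E\log\zeta_j\le0$ by Jensen's inequality. Hence

$$\mathbb E\Lambda\ge\sum_{j=1}^B\mathbb E[-\log P_j(y_j)-\log\zeta_j]\ge B\ell H_\eta.$$

Substituting this into $-\log\mathsf p\ge(1-1/\ell)\Lambda-B\log\ell$ gives the bound. ∎

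**Proof of Theorem 8.** The distribution at a bit position does not depend on the prefix, so the first pass fixes all the bits. The second pass fixes all the checksums, and the third confirms them. This proves part 1.

For part 2, choose $f$ uniformly. For $u,u'\in\{0,1\}^h$ and $c\in[M]$, let $\Xi(u,c,u')$ list the values of $\xi$ on the $h+1$ windows of the string $u\,c\,u'$. Each of these windows contains $c$ at a different offset. So for fixed $u,u'$, the vectors $\Xi(u,c,u')$ are independent over $c$, each with law $\nu^{\otimes(h+1)}$.

Call the key *good* if, for all $u,u'$ and every pattern $\zeta$,

$$\frac1M\,\#\{c:\Xi(u,c,u')=\zeta\}\le\Big(1+\frac1n\Big)\nu^{\otimes(h+1)}(\zeta).$$

By Chebyshev's inequality and a union bound, the key fails to be good with probability $O_{h,\nu}(n^2/M)$.

Fix a good key and the generator's coins. Consider the blind game with $B$ steps, $\mathcal U=\{0,1\}^h$, and payoff

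$$\phi(u,c)=\mathbf 1\big\{(\Xi(u_{j-1},c_j,u_j))_{j\le B}\in\mathcal A\big\}.$$

In each step, conditionally on the history and the move, every pattern has at most $1+1/n$ times its null probability. Thus $\mathrm{val}(\phi)\le(1+1/n)^B\alpha\le e\alpha$. Each model evaluation needs at most one query to $f$. If $U$ denotes the bit blocks of the output, Lemma 5 gives

$$\mathbb E\,\phi(U,f[U])\le e\,(2^hW+1)^T\alpha.$$

At most $TW+n$ values of $f$ are queried or lie along $U$. Revealing them one at a time shows that two of them coincide with probability at most $(TW+n)^2/M$. If none coincide and $X$ is possible, then the windows of $X$ are distinct, and $X$ is flagged exactly when $\phi(U,f[U])=1$. Adding the three probabilities gives the bound on average over $f$, and hence for some $f$. ∎

## C Limitation

The lower bounds count calls to the target model. They rely on a random function of the whole history, and they concern generators that learn this function only through passes or through a draft model of bounded size. We report no experiments and make no claim about how closely trained models resemble these examples.

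The fast sampler in Theorem 1 is self-speculative and sorts tokens by probability. Some such choice is necessary: when Jacobi decoding with Gumbel noise is fast, that noise can itself serve as a watermark key indexed by position. The theorem gives no large separation against ordinary speculative sampling with a fixed draft model.

The sharp constant requires a large vocabulary. For a fixed vocabulary, (4) still allows $O(1/|\Sigma|)$ nats per token at full speed. Finally, the proofs concern next-token access. They do not cover models that provide conditional marginals in every order, where every distribution can be sampled in a sublinear number of rounds [23].
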